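\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\def\Prob{\mathrm{P}}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\tv{\mathrm{tv}}
\def\simplex{\boldsymbol{\Delta}^{k-1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A sharp rank threshold for membership recovery in the mixed membership stochastic blockmodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mixed membership stochastic blockmodel, each of $n$ nodes divides its membership among $k$ communities according to a Dirichlet distribution, and a $k\times k$ matrix $B$ governs how the communities connect. The memberships are not identifiable unless $B$ has full or almost full rank. Here we determine how low the rank $d$ can be if only the average total variation error is required to vanish. Suppose that the total Dirichlet concentration $\theta$ is fixed, that $k\to\infty$ with $k=o(n)$, and that $d$ and the entropy $H$ of the community proportions are of order $\log k$. Then the threshold is $d=\theta H$. Below it, no matrix $B$ allows recovery, even if $B$ is known. Above it, for a suitable random $B$, adjacency spectral embedding followed by an exhaustive sparse fit succeeds without knowledge of $B$. For equal proportions and $d\sim c\,\theta\log k$, the smallest error over all matrices and estimates tends to $1-c$ when $c\le1$. When $c>1$ and $n$ is a large enough power of $k$, the smallest error attainable at all but a vanishing fraction of the nodes is $k^{1-c+o(1)}$. The lower bounds rest on an exact identity for the information that a latent position carries about the first stick of its Dirichlet membership.
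\end{abstract}

\section{Introduction}
The mixed membership stochastic blockmodel \citep{airoldi2008} is a standard description of a network with overlapping communities. A node $i$ has a membership vector $\pi_i$, drawn from a Dirichlet distribution on $k$ communities, and nodes $i$ and $i'$ are joined with probability $\pi_i^TB\pi_{i'}$. A main reason for fitting the model is to learn the vectors $\pi_i$.

\citet{rpt2017} observed that, for non-negative definite $B$ of rank $d$, the model is a random dot product graph whose latent positions fill a convex polytope in $\R^d$. They estimate this polytope by spectral embedding and minimum volume enclosure. An unusual feature of their consistency theorem is that it allows $d<k$, and it comes in three parts. The polytope is recovered without a rank condition. The matrix $B$ is recovered if each community is a vertex of the polytope. The memberships are recovered if $d=k$. This paper asks how far the last condition can be relaxed.

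Later work suggests that there is no room. The guarantees of \citet{mao2021}, \citet{jin2024} and \citet{noskov2023}, like the earlier ones of \citet{anandkumar2014}, are for matrices of full rank. Moreover, \citet[Theorem 2.1]{mao2021} prove that once some node has positive membership in every community, as every Dirichlet node does, the model is not identifiable at any rank below $k-1$. In the related setting of topic models, \citet{do2025} and \citet{nguyen2026} show that linear independence is not needed to identify the topics and the Dirichlet parameters. These are population quantities, however, and knowing them does not determine an individual membership.

Our main result is that the rank can be \emph{logarithmic} in $k$, and that the smallest possible rank can be found exactly to first order. Write the Dirichlet parameter as $\theta p$, where $p$ is a probability vector with entropy $H$. We fix $\theta$, let $k\to\infty$ with $k=o(n)$, and take $d$ and $H$ of order $\log k$. Then there is a matrix $B$ of rank at most $d$ for which the memberships can be estimated with vanishing average error if and only if
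\[
d\ \ge\ \{1-o(1)\}\,\theta H .
\]
We also find the optimal error below this threshold. Above it, we find the optimal polynomial rate, provided that $n$ is a large power of $k$ and the proportions $p$ are sufficiently spread out. The lower bounds hold for every $B$. The upper bounds are examples, as they must be, since a constant matrix has low rank and reveals nothing. The examples are dense graphs and may have almost as many communities as nodes. Finally, for equal proportions, we give an explicit matrix with rank just above four times the threshold for which the procedure of \citet{rpt2017} already recovers the memberships, if $n$ tends to infinity before $k$.

Recovering $\pi_i$ from its latent position is a problem of compressed sensing, and our upper bounds borrow from that field. A Dirichlet vector is approximately sparse, so with $B$ known the general theory \citep{candes2006} points to $d/\log k\to\infty$ as a sufficient condition; \citet{pitkow2012} applies this theory to probability vectors. Information-theoretic limits are known for sparse signals \citep{wainwright2009} and for signals with independent coordinates \citep{wu2012}, and our analysis of exhaustive search follows the union bound method of the former. Weights that decay geometrically, as Dirichlet weights do, are used by design in sparse superposition codes \citep{joseph2014}. We have not found the threshold $\theta H$, or a converse valid for every matrix, in this literature. In our setting the matrix must in addition be learned from the graph.

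The key observation is that the stick-breaking construction of the Dirichlet distribution makes the latent position self-similar. Each stick shrinks the unexplained part of the position by a factor of about $e^{-1/\theta}$ in every coordinate, which reveals about $d/\theta$ nats, whereas naming the community of that stick costs $H$ nats. Comparisons of entropy with contraction are classical for self-similar measures \citep{garsia1963}. Here the comparison takes the form of an identity that holds whatever the matrix $B$.

\section{Mixed membership stochastic blockmodels as communication channels}\label{sec:channel}
We use the undirected model of \citet{rpt2017}, with the community choices on each edge summed out. Logarithms are natural, $\simplex$ is the set of probability vectors in $\R^k$, and $e_j$ is the $j$th coordinate vector.

\begin{definition}[Mixed membership stochastic blockmodel]
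Let $B\in[0,1]^{k\times k}$ be symmetric, let $\theta>0$, and let $p\in\simplex$ have positive entries. Draw $\pi_1,\ldots,\pi_n$ independently from $\text{Dirichlet}(\theta p)$ and put $\Pi=[\pi_1,\ldots,\pi_n]^T$. Given $\Pi$, the adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ii'}$, $i<i'$, are independent $\text{Bernoulli}(\pi_i^TB\pi_{i'})$ variables.
\end{definition}

An \emph{estimate} is a function of $A$ with values $\hat\pi_1,\ldots,\hat\pi_n\in\simplex$. Let $\tv(u,u')=\lVert u-u'\rVert_1/2$, and let $u^{(\rho)}$ be the vector $u$ with its coordinates permuted by $\rho\in S_k$. The loss is
\[
L=\min_{\rho\in S_k}\ \frac1n\sum_{i=1}^n\tv\big(\hat\pi_i^{(\rho)},\pi_i\big).
\]
Some averaging is unavoidable. If $B$ has rank at most $k-2$, its kernel contains a non-zero vector with zero sum. The positive and negative parts of this vector, rescaled, are two memberships with disjoint supports that no graph can distinguish.

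Put $\ell_j=\log(1/p_j)$, $H=\sum_jp_j\ell_j$ and $\bar\theta=\max(\theta,1)$. Let $Z_1,Z_2,\ldots$ have law $p$ and $W_1,W_2,\ldots$ have law $\text{Beta}(1,\theta)$, all independent. By \citet{sethuraman1994},
\begin{equation}\label{eq:sticks}
\pi=\sum_{t\ge1}Q_te_{Z_t}\sim\text{Dirichlet}(\theta p),\qquad\text{where}\quad Q_t=W_tR_{t-1},\quad R_t=\prod_{t'\le t}(1-W_{t'}).
\end{equation}
We suppose that every node is generated in this way, and call $(Z,W)=(Z_1,W_1)$ its \emph{first stick}. Thus
\begin{equation}\label{eq:first}
\pi=We_Z+(1-W)\pi',
\end{equation}
where $\pi'$ has the law of $\pi$ and is independent of $(Z,W)$. Given $Z=j$, the vector $\pi$ has law $\text{Dirichlet}(\theta p+e_j)$, so Bayes' rule gives $\Prob(Z=j\mid\pi)=\pi_j$. The variable $-\log(1-W)$ is exponential with mean $1/\theta$, and $\Prob(W\le w)\le\bar\theta w$. Lastly, $\Prob(\ell_Z>\log k+x)\le e^{-x}$, which implies that for any random variable $G$ with values in $[0,1]$,
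\begin{equation}\label{eq:tail}
\E(G\,\ell_Z)\le\E(G)\log k+1 .
\end{equation}

Think of the first stick as a message, and of the remainder $\pi'$ as noise. The information that gets through can be computed exactly. The recursion used in the proof is the familiar one for Dirichlet means \citep{feigin1989}.

\begin{lemma}[Information in a latent position]\label{lem:identity}
If the convex hull of the columns of $B$ has dimension $r$, then the mutual information between $(Z,W)$ and $B\pi$ is
\[
I(Z,W;B\pi)=r/\theta .
\]
\end{lemma}

\begin{proof}
The case $r=0$ is trivial. Otherwise identify the affine hull of the columns with $\R^r$, and let $b_1,\ldots,b_k\in\R^r$ be the columns in these coordinates. By \eqref{eq:first}, $Y=\sum_j\pi_jb_j$ satisfies $Y=Wb_Z+(1-W)Y'$, where $Y'$ has the law of $Y$ and is independent of $(Z,W)$.

The Dirichlet density has bounded support and an integrable power greater than one. After an invertible affine change of variables the density of $Y$ is one of its marginals, so it has the same two properties by H\"older's inequality. Hence the differential entropy $\mathrm{ent}(Y)$ is finite. Given $(Z,W)$, the vector $Y$ is a translate of $(1-W)Y'$, and so
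\[
\mathrm{ent}(Y\mid Z,W)=\mathrm{ent}(Y')+r\,\E\log(1-W)=\mathrm{ent}(Y)-r/\theta .\qedhere
\]
\end{proof}

The next lemma transfers the identity to the graph, and accounts for the relabelling of the communities.

\begin{lemma}[Information in an estimate]\label{lem:graph}
Let $B$ have rank at most $d$. Take any estimate, and any permutation $\rho$ chosen as a function of $(\Pi,A)$. Pick a node $\iota$ uniformly at random, let $(Z,W)$ be its first stick, and put $\tilde\pi=\hat\pi_\iota^{(\rho)}$. If a measurable function $F\ge1$ satisfies $\E F(Z,W,u)\le2$ for every fixed $u\in\simplex$, then
\[
\E\log F(Z,W,\tilde\pi)\le d/\theta+(k/n)\log k+\log2 .
\]
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the first stick of node $i$, and $\sigma=(\sigma_1,\ldots,\sigma_n)$. With $B^+$ the pseudoinverse, $\pi_i^TB\pi_{i'}=(B\pi_i)^TB^+(B\pi_{i'})$, so $A$ depends on $\sigma$ only through $B\pi_1,\ldots,B\pi_n$. The nodes are independent, and therefore
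\[
\sum_{i=1}^nI(\sigma_i;A,\rho)\le I(\sigma;A,\rho)\le I(\sigma;A)+\log k!\le\sum_{i=1}^nI(\sigma_i;B\pi_i)+\log k!\le nd/\theta+k\log k,
\]
by Lemma~\ref{lem:identity}. Since $\sigma_\iota$ is independent of $\iota$,
\[
I(Z,W;\tilde\pi)\le I(\sigma_\iota;\tilde\pi\mid\iota)\le\frac1n\sum_{i=1}^nI(\sigma_i;A,\rho)\le d/\theta+(k/n)\log k .
\]
By the Donsker--Varadhan inequality, $\E\log F$ is at most this mutual information plus the logarithm of the mean of $F$ under the product of the marginal laws. That mean is at most $2$.
\end{proof}

To state the lower bound, regard $\ell_j$ as the price per unit mass of community $j$, and let
\[
K_p(x)=\max\Big\{\sum_jy_j:\ 0\le y_j\le p_j,\ \sum_jy_j\ell_j\le x\Big\}
\]
be the largest mass that a budget $x\ge0$ can buy. The maximum is attained by buying communities in decreasing order of size. The function $K_p$ is concave and non-decreasing, and equals one exactly when $x\ge H$. For equal proportions, $K_p(x)=\min(1,x/\log k)$.

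\begin{theorem}[Lower bound]\label{thm:lower}
For all $n,k,\theta,p$, every $B$ of rank at most $d$, and every estimate, which may depend on $B$, $\theta$ and $p$,
\[
\E L\ \ge\ 1-K_p\big\{d/\theta+(k/n)\log k+2+\log\bar\theta\big\}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:graph} with $\rho$ the permutation that attains $L$, and $F(z,w,u)=1+u_z/p_z$. Write $\pi=\pi_\iota$, and put $\xi_j=\min(\pi_j,\tilde\pi_j)$ and $y_j=\E\xi_j$. Then $0\le y_j\le p_j$ and $\sum_jy_j=1-\E L$.

Given $(\Pi,A,\iota)$, the variable $Z$ has law $\pi$. As $x^{-1}\log(1+x/p_j)$ decreases in $x$,
\[
\E\log F=\E\sum_j\pi_j\log(1+\tilde\pi_j/p_j)\ge\E\sum_j\xi_j\log(1+\pi_j/p_j)\ge\sum_jy_j\ell_j-\E\sum_j\pi_j\log(1/\pi_j).
\]
The last expectation equals $\E\log(1/\pi_Z)$, which is at most $\E\log(1/W)\le1+\log\bar\theta$. Hence $\sum_jy_j\ell_j\le d/\theta+(k/n)\log k+2+\log\bar\theta$, and the claim follows from the definition of $K_p$.
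\end{proof}

\section{Spectral estimation at the threshold}\label{sec:estimation}
We now show that Theorem~\ref{thm:lower} is asymptotically sharp in the following setting.

\begin{definition}[Logarithmic regime]\label{def:regime}
The concentration $\theta$ is fixed, $k\to\infty$, and $p$, $d$ and $n$ depend on $k$. The ratio $n/k$ tends to infinity, and the ratios $H/\log k$ and $d/\log k$ stay bounded away from zero and infinity.
\end{definition}

The example places the communities at random on a sphere.

\begin{definition}[Spherical blockmodel]\label{def:spherical}
Let $\phi_1,\ldots,\phi_k$ be independent and uniform on the unit sphere of $\R^{d-1}$, independently of the memberships. Put $v_j=(1,\phi_j)/\sqrt2\in\R^d$, $V=[v_1,\ldots,v_k]^T$ and $B=VV^T$.
\end{definition}

This matrix is non-negative definite, has entries in $[0,1]$, and has rank at most $d$. The latent positions $X_i=V^T\pi_i$ lie in a polytope with the $k$ vertices $v_1,\ldots,v_k$. Probabilities and expectations for this model include the draw of $B$.

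Since the vertices are unit vectors, they can be found by looking for long embedded points. The remaining difficulty is to choose among the many memberships that represent the same position. We choose a sparse one that uses popular communities.

\begin{definition}[Sparse spectral estimation]\label{def:estimate}
Given $k$, $d$, $\theta$ and a positive integer $s$, put $h=\exp(-s/\theta+s^{2/3})$.
\begin{enumerate}
\item Compute the adjacency spectral embedding $\hat X=[\hat X_1,\ldots,\hat X_n]^T=U_A|S_A|^{1/2}$, where the diagonal matrix $S_A$ holds the $d$ eigenvalues of $A$ of largest magnitude and $U_A$ holds orthonormal eigenvectors for them.
\item Go through the points with $\lVert\hat X_i\rVert^2\ge1-h$, keeping a point if it is further than $1/s$ from all those already kept. Call the kept points $\hat V_1,\ldots,\hat V_{\hat k}$, and let $N_j$ be the number of embedded points within distance $1/s$ of $\hat V_j$.
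\item For each node $i$, consider the vectors $u\in\{0,h,2h,\ldots\}^{\hat k}$ that have between $1$ and $s$ non-zero entries and satisfy
\[
\sum_ju_j\le1,\qquad\Big\lVert\hat X_i-\sum_ju_j\hat V_j\Big\rVert\le2sh .
\]
Choose one that maximises $\prod_{j:u_j>0}(N_j/n)$.
\item Let $\hat\pi_i$ be $u/\sum_ju_j$, padded with zeros to length $k$. If $\hat k>k$, or if Step 3 has no solution, put $\hat\pi_i=e_1$.
\end{enumerate}
\end{definition}

The procedure uses neither $B$ nor $p$. Step 3 is an exhaustive search over at most $(k/h)^{O(s)}$ vectors, so we make no claim that it is practical. To describe its accuracy, say that a sequence of estimates has \emph{precision} $\epsilon=\epsilon_k$ if
\[
\E\Big[\min_{\rho\in S_k}\ n^{-1}\#\big\{i:\tv(\hat\pi_i^{(\rho)},\pi_i)>\epsilon\big\}\Big]\to0 .
\]
Any precision that tends to zero gives $\E L\to0$.

\begin{theorem}[Recovery in the spherical blockmodel]\label{thm:upper}
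In the logarithmic regime, suppose that $s\to\infty$,
\[
\liminf\frac{d-\theta H-s}{\log k}>0\qquad\text{and}\qquad n\ge k\exp\{(2+3/\theta)s\}.
\]
Then, under the spherical blockmodel, the sparse spectral estimate has precision $\exp(-s/\theta+s^{4/5})$.
\end{theorem}

The proof is in the appendix, but its main point is short. Resolve a membership to accuracy $h\approx e^{-s/\theta}$, and consider a competitor at distance $he^x$ from it. The competitor must keep all but the last $\theta x$ or so of the first $s$ sticks. It has about $e^{\theta xH}$ ways to replace those, and about $e^{sx}$ ways to set its weights, while it matches the observed position with probability about $e^{-dx}$. All distant competitors therefore fail if $d>\theta H+s$.

Combining the two bounds gives the main result. Let $L^*$ be the infimum of $\E L$ over all symmetric $B\in[0,1]^{k\times k}$ of rank at most $d$ and over all estimates.

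\begin{theorem}[The rank threshold]\label{thm:threshold}
In the logarithmic regime,
\[
L^*=1-K_p(d/\theta)+o(1),
\]
and $L^*\to0$ if and only if $\liminf d/(\theta H)\ge1$. If $\liminf d/(\theta H)>1$, then $\E L\to0$ under the spherical blockmodel for the sparse spectral estimate with
\begin{equation}\label{eq:s}
s=\big\lfloor\min\{\log(n/k),\log k\}^{1/2}\big\rfloor .
\end{equation}
\end{theorem}

Below the threshold, an optimal matrix gives up the smallest communities altogether, by placing them at a single vertex. For example, let $d\sim c\,\theta\log k$. With equal proportions, $L^*\to\max(0,1-c)$. With Zipf proportions $p_j\propto1/j$, the variable $\ell_Z/\log k$ is asymptotically uniform on $[0,1]$, so the threshold is halved and $L^*\to\max(0,1-\sqrt{2c})$.

Theorem~\ref{thm:threshold} allows $n/k$ to grow arbitrarily slowly. By contrast, when $B$ is positive definite, the $k$th eigenvalue of $\Pi B\Pi^T$ is at most $n/k$. This falls below the noise level $\sqrt n$ of a dense graph once $k$ exceeds $\sqrt n$.

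Above the threshold the memberships are still not identifiable, and a residual error remains however large $n$ is. Its exponent is the excess of $d/\theta$ over $H$.

\begin{theorem}[Optimal precision]\label{thm:precision}
In the logarithmic regime, suppose that $(d/\theta-H)/\log k\to\gamma>0$.
\begin{enumerate}
\item If $n\ge k\exp\{(2+3/\theta)d\}$ and $\gamma'<\gamma$, then under the spherical blockmodel the sparse spectral estimate, with a suitable $s$, has precision $k^{-\gamma'}$.
\item If $\log(k)\sum_jp_j^2\to0$ and $\gamma'>\gamma$, then for no sequence of matrices $B$ of rank at most $d$ does any estimate have precision $k^{-\gamma'}$.
\end{enumerate}
\end{theorem}

The condition on $n$ in the first part is polynomial in $k$. The condition on $p$ in the second part holds for both equal and Zipf proportions. For equal proportions and $d\sim c\,\theta\log k$ with $c>1$, the optimal precision is thus $k^{1-c+o(1)}$.

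\section{Keeping the polytope}\label{sec:cyclic}
The procedure of \citet[Definition 5]{rpt2017} involves no sparse search. It fits the minimum volume enclosing polytope with $k$ vertices $\hat V_j$, and accepts \emph{any} convex combination of them that represents the embedded point. As that point need not lie exactly in the fitted hyperplane, we read this as any $\hat\pi_i\in\simplex$ minimising $\lVert\hat X_i-\sum_j\hat\pi_{ij}\hat V_j\rVert$. We show that for one explicit matrix this rule loses at most a factor of four in rank.

Let $z_1,\ldots,z_k$ be the $k$th roots of unity, and let $d=2m+1\le k$. Put
\begin{equation}\label{eq:cyclic}
v_j=2^{-1/2}\big(1,\ m^{-1/2}z_j,\ m^{-1/2}z_j^2,\ \ldots,\ m^{-1/2}z_j^m\big)\in\R\times\mathbb{C}^m\cong\R^d,\qquad B=VV^T,
\end{equation}
where again $V=[v_1,\ldots,v_k]^T$. The entries of $B$ lie in $[0,1]$ and its rank is $d$. The latent positions fill a $(d-1)$-dimensional cyclic polytope with $k$ vertices. It is well known that such polytopes represent sparse non-negative vectors uniquely \citep{donoho2005}, and stability has been studied under the name of positive super-resolution \citep{morgenshtern2016}. We use the same kind of polynomial certificate, together with the fact that random sticks are nearly equidistributed around the circle. The ambiguity of a membership is
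\[
\omega(\pi)=\max\{\tv(u,\pi):u\in\simplex,\ V^Tu=V^T\pi\}.
\]

\begin{theorem}[Recovery by the enclosing polytope]\label{thm:cyclic}
Let $\theta$ be fixed, let the proportions be equal, and let $B$ be given by \eqref{eq:cyclic} with $d\sim c\,\theta\log k$ and $c>4$. Then, for every $\gamma<c/2-2$,
\[
\lim_{k\to\infty}\Prob\{\omega(\pi)\le k^{-\gamma}\}=1 .
\]
Consequently the procedure of \citet{rpt2017}, with the exact minimum volume polytope, satisfies $\lim_{k\to\infty}\limsup_{n\to\infty}\E L=0$.
\end{theorem}

Once the vertices are available, each membership is here the solution of a convex quadratic program. Theorem~\ref{thm:lower} shows that the constant $4$ cannot be lowered below $1$ by any choice of $B$. We do not know the best constant for this rule.

\section{Conclusion}
Full rank is far from necessary for estimating mixed memberships. At fixed concentration, and in the logarithmic regime, the smallest rank that permits vanishing average error is asymptotically the concentration times the entropy of the community proportions. The same information identity gives the optimal error below the threshold and, under the conditions of Theorem~\ref{thm:precision}, the optimal precision above it. Our upper bounds leave open the case of growing concentration, the case of sparse graphs, and whether a convex method can reach the threshold.

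\appendix
\section{Appendix}
Throughout, `with high probability' means with probability tending to one, and inequalities are asserted for all large $k$. Constants may depend on $\theta$ and on the bounds in Definition~\ref{def:regime}. Unlabelled norms are Euclidean for vectors and spectral for matrices.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The hypotheses give $s\le d=O(\log k)$ and $h\ge e^{-s/\theta}\ge n^{-1/3}$. Also, $h$ tends to zero faster than any power of $1/s$.

\medskip\noindent\emph{Step 1: the vertices.}
On the unit sphere of $\R^{d-1}$, a cap of acute angular radius $\psi$ has normalised measure at most $\sin^{d-2}\psi$. To see this, substitute $\sin x=\sin\psi\sin y$ in $\int_0^\psi\sin^{d-3}x\,\mathrm{d}x$. If $\lVert v_j-y\rVert\le r$, then $\phi_j$ is confined to a cap of chordal radius at most $2\sqrt2\,r$. Hence
\begin{equation}\label{eq:smallball}
\Prob(\lVert v_j-y\rVert\le r)\le(3r)^{d-2}\qquad\text{for all }y\in\R^d,\ r>0 .
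\end{equation}
Since $d$ is at least a constant multiple of $\log k$, a union bound over pairs gives a constant $\kappa>0$ such that, with high probability,
\begin{equation}\label{eq:separation}
\kappa^2\le\lVert v_j-v_{j'}\rVert^2\le2\qquad\text{for all }j\ne j'.
\end{equation}

Let $X=\Pi V$. From $\E(\pi\pi^T)=\{\mathrm{diag}(p)+\theta pp^T\}/(\theta+1)$ we obtain
\[
\Gamma:=\E(X_1X_1^T\mid V)\succeq\frac1{\theta+1}\sum_{j\in J_0}p_jv_jv_j^T,\qquad J_0=\{j:p_j\le d^{-3}\}.
\]
By \eqref{eq:tail}, $H\le3\log d+\log(k)\sum_{j\in J_0}p_j+1$, so the mass of $J_0$ is bounded away from zero. We have $\E(v_jv_j^T)\succeq I_d/(2d)$, and the mean squared Frobenius deviation of $\sum_{J_0}p_jv_jv_j^T$ from its expectation is at most $\sum_{J_0}p_j^2\le d^{-3}$. Likewise $\E\lVert X^TX/n-\Gamma\rVert_{\mathrm F}^2\le1/n$. Both deviations are $o(1/d)$ in probability. So there is a constant $c_0>0$ such that, with high probability, the smallest eigenvalue of $X^TX$ is at least $\lambda=c_0n/d$.

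\medskip\noindent\emph{Step 2: the embedding.}
We need a $2\to\infty$ bound of the type given by \citet{lyzinski2017}, and include the argument because $d$ grows. Put $\Xi=A-XX^T$. Given $X$, its entries above the diagonal are independent, centred and bounded by one, and its diagonal is bounded by one. Hence, with high probability, $\lVert\Xi\rVert=O(\sqrt n)$ \citep[Theorem 5.2]{lei2015} and, by Hoeffding's inequality, every row of $\Xi X$ has norm $O(\sqrt{dn\log n})$. By Weyl's inequality the diagonal entries of $S_A$ are then at least $\lambda/2$.

Let $M=X^TU_AS_A^{-1/2}$. Since $AU_A=U_AS_A$,
\[
\hat X=XM+\Xi U_AS_A^{-1/2},\qquad M^TM=I_d-S_A^{-1/2}U_A^T\Xi U_AS_A^{-1/2}.
\]
The second identity shows that the orthogonal polar factor $O$ of $M$ satisfies $\lVert M-O\rVert\le2\lVert\Xi\rVert/\lambda$. Substituting $U_A=\hat XS_A^{-1/2}$ into the first gives
\[
\hat X=XM+\Xi XMS_A^{-1}+\Xi^2U_AS_A^{-3/2}.
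\]
As $\lVert X_i\rVert\le1$ and $d=O(\log n)$, it follows that
\begin{equation}\label{eq:embedding}
\max_i\lVert O\hat X_i-X_i\rVert=O\Big(\frac{\sqrt n}{\lambda}+\frac{\sqrt{dn\log n}}{\lambda}+\frac n{\lambda^{3/2}}\Big)=O\Big(\frac{\log^2n}{\sqrt n}\Big)=o(h).
\end{equation}
Let $\mathcal E$ be the event, of high probability, on which \eqref{eq:separation} and \eqref{eq:embedding} hold. The estimate is unchanged by an orthogonal transformation of the embedded points, so we may take $O=I_d$.

\medskip\noindent\emph{Step 3: the estimated vertices.}
Work on $\mathcal E$. Because the $v_j$ are unit vectors,
\[
1-\lVert X_i\rVert^2=\frac12\sum_{j,j'}\pi_{ij}\pi_{ij'}\lVert v_j-v_{j'}\rVert^2,\qquad 1-v_j^TX_i=\frac12\sum_{j'}\pi_{ij'}\lVert v_j-v_{j'}\rVert^2 .
\]
With \eqref{eq:separation} these give
\begin{gather}
\tfrac12\kappa^2\big(1-\max_j\pi_{ij}\big)\le1-\lVert X_i\rVert^2\le2\big(1-\max_j\pi_{ij}\big),\label{eq:norm}\\
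\tfrac12\kappa^2(1-\pi_{ij})\le\lVert X_i-v_j\rVert\le2(1-\pi_{ij}).\label{eq:distance}
\end{gather}
So there is a constant $C_1$ such that every point with $\lVert\hat X_i\rVert^2\ge1-h$ is within $C_1h$ of some $v_j$. Since $h\ll1/s\ll\kappa$, the procedure keeps exactly one point for each community $j$ that arises in this way. Call these communities \emph{found}, and relabel so that
\[
\lVert\hat V_j-v_j\rVert\le C_1h\qquad\text{for every found }j .
\]
This fixes one permutation for all nodes, and we regard vectors indexed by the found communities as elements of $\R^k$. By \eqref{eq:norm}, community $j$ is found whenever some node has $\pi_{ij}\ge1-h/4$. By \eqref{eq:distance}, each found $j$ satisfies $N_j^-\le N_j\le N_j^+$, where
\[
N_j^-=\#\{i:\pi_{ij}\ge1-1/(4s)\},\qquad N_j^+=\#\{i:\pi_{ij}>1/2\}.
\]
These two counts are defined for every $j$ and depend only on $\Pi$. Moreover $\sum_jN_j^+\le n$.

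\medskip\noindent\emph{Step 4: a typical node.}
Call community $j$ \emph{visible} if some node has $\pi_{ij}\ge1-h/4$ and $N_j^-\ge np_j(4s)^{-\theta}/2$. Fix a node $i$, write $\pi=\pi_i$, and use the notation \eqref{eq:sticks} for its sticks. Let $\mathcal G$ be the event that
\begin{enumerate}
\item[(a)] $R_s\le h$, and $Q_t\ge\exp(-t/\theta-s^{2/3})$ for all $t\le s$;
\item[(b)] $\sum_{t=s-q+1}^s\ell_{Z_t}\le qH+s^{2/3}\log k$ for all $1\le q\le s$;
\item[(c)] the communities $Z_1,\ldots,Z_s$ are visible.
\end{enumerate}
This event does not involve $V$. We check that it has high probability.

The sequence $\log R_t+t/\theta$ is a centred random walk with step variance $\theta^{-2}$. By Kolmogorov's maximal inequality it stays within $s^{2/3}/2$ of zero up to time $s$, with high probability. Also $\min_{t\le s}W_t\ge s^{-2}$ with probability at least $1-\bar\theta/s$. Together these give (a). The same maximal inequality gives (b), since $\ell_Z$ has mean $H$ and second moment $O(\log^2k)$.

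For (c), note that \eqref{eq:first} gives $\Prob(\pi_j\ge1-\epsilon)\ge p_j\epsilon^\theta$. If $p_j\ge1/(ks^2)$, then $np_j(h/4)^\theta\ge4^{-\theta}e^s/s^2$, because $n\ge ke^{2s}$ and $h^\theta\ge e^{-s}$. By Chernoff's bound, the $n-1$ other nodes alone then make $j$ visible, except with probability $o(1/s)$ uniformly in $j$. Those nodes are independent of $Z_1,\ldots,Z_s$. The remaining communities have total mass at most $s^{-2}$, so a union bound over $t\le s$ gives (c).

\medskip\noindent\emph{Step 5: the competitors.}
Work on $\mathcal E\cap\mathcal G$. Let $u^*$ be the vector $\sum_{t\le s}Q_te_{Z_t}$ with each entry rounded down to a multiple of $h$, and let $J^*$ be its support. Then $\lVert u^*-\pi\rVert_1\le(s+1)h$, and all of $J^*$ is found. Therefore
\[
\Big\lVert\hat X_i-\sum_ju_j^*\hat V_j\Big\rVert\le o(h)+(s+1)h+C_1h\le2sh,
\]
so $u^*$ is admissible in the search. Let $u$ be the vector that is chosen, with support $J$. Its own admissibility gives
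\begin{equation}\label{eq:fit}
\lVert V^T(u-\pi)\rVert\le3sh .
\end{equation}

Suppose that, for some integer $x\ge s^{3/4}$,
\begin{equation}\label{eq:shell}
he^{x-1}<\lVert u-\pi\rVert_\infty\le he^x .
\end{equation}
Each $j\in J^*\setminus J$ equals $Z_t$ for some $t\le s$, and $Q_t\le\pi_j\le he^x$. By (a), $t\ge s-\theta(x+2s^{2/3})$. So $J^*\setminus J$ is covered by the last $q$ of the first $s$ sticks, where $q=\min\{s,\lfloor\theta(x+2s^{2/3})\rfloor+1\}$. Compare the objective values of $u$ and $u^*$, cancel the factors in $J\cap J^*$, and use (b) and (c):
\[
\prod_{j\in J\setminus J^*}\frac{N_j^+}n\ \ge\ \prod_{j\in J^*\setminus J}\frac{N_j^-}n\ \ge\ \exp\big[-qH-s^{2/3}\log k-q\log\{2(4s)^\theta\}\big].
\]
Here $s^{2/3}\le s^{-1/12}x$ and $\log s=o(\log k)$. So there is a deterministic sequence $\eta_k\to0$, not depending on $x$, such that
\begin{equation}\label{eq:weight}
\prod_{j\in J\setminus J^*}\frac{N_j^+}n\ \ge\ \exp\{-x(\theta H+\eta_k\log k)\}.
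\end{equation}

Now let $\mathcal U_x$ be the set of all $u\in\{0,h,2h,\ldots\}^k$ whose support $J$ has size at most $s$ and which satisfy \eqref{eq:shell} and \eqref{eq:weight}. This set is determined by the sticks of the nodes, and so is independent of $V$. To count it, observe that
\[
\sum_{J'\subseteq\{1,\ldots,k\}}\ \prod_{j\in J'}\frac{N_j^+}n=\prod_{j=1}^k\Big(1+\frac{N_j^+}n\Big)\le e .
\]
Thus \eqref{eq:weight} leaves at most $\exp\{1+x(\theta H+\eta_k\log k)\}$ choices for $J\setminus J^*$. There are at most $2^s$ choices for $J\cap J^*$. By \eqref{eq:shell}, each non-zero entry has at most $3e^x$ possible values. Hence
\[
|\mathcal U_x|\le6^s\exp\{1+x(\theta H+s+\eta_k\log k)\}.
\]

Condition on the sticks only, and fix $u\in\mathcal U_x$. Choose $j$ with $|u_j-\pi_j|>he^{x-1}$, and condition further on all vertices except $v_j$. Then \eqref{eq:fit} confines $v_j$ to a ball of radius $3se^{1-x}$, which has probability at most $(9se^{1-x})^{d-2}$ by \eqref{eq:smallball}. Since $s+d\log s=o(s^{3/4}\log k)$, the probability that some $u\in\mathcal U_x$ satisfies \eqref{eq:fit} is at most
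\[
\exp\big[-x\{d-\theta H-s-o(\log k)\}\big],
\]
uniformly in $x\ge s^{3/4}$. By hypothesis, the sum of these bounds over $x$ tends to zero.

\medskip\noindent\emph{Step 6: conclusion.}
With high probability, the chosen vector therefore satisfies $\lVert u-\pi\rVert_\infty\le h\exp(s^{3/4})$. Outside the set $J\cup\{Z_1,\ldots,Z_s\}$, which has at most $2s$ elements, $u$ vanishes and $\pi$ has mass at most $R_s\le h$. Normalising $u$ moves it by $1-\sum_ju_j\le\lVert u-\pi\rVert_1$ in $\ell_1$ distance. So
\[
\tv(\hat\pi_i,\pi_i)\le\lVert u-\pi\rVert_1\le2sh\exp(s^{3/4})+h\le\exp(-s/\theta+s^{4/5}).
\]
The bound on the failure probability is the same for every node, so the expected fraction of failing nodes tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Concavity and $K_p(0)\ge0$ give $K_p(ax)\ge aK_p(x)$ for $0\le a\le1$. In the logarithmic regime, the argument of $K_p$ in Theorem~\ref{thm:lower} is $\{1+o(1)\}d/\theta$. Hence $L^*\ge1-K_p(d/\theta)-o(1)$.

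The choice \eqref{eq:s} has $s\to\infty$, $s=o(\log k)$ and $s=o\{\log(n/k)\}$. So Theorem~\ref{thm:upper} applies whenever $\liminf d/(\theta H)>1$, which proves the last assertion.

For the upper bound on $L^*$, fix $\eta\in(0,1)$ and order the communities so that $p_1\ge\cdots\ge p_k$. Let $a$ be the largest index with $\sum_{j\le a}p_j\ell_j\le(1-\eta)d/\theta$. If $a=k$, put $p'=p$. Otherwise merge the communities after $a$, and put $p'=(p_1,\ldots,p_a,\sum_{j>a}p_j)$. In that case, as $x\log(1/x)\le1$,
\[
(1-\eta)d/\theta-1\le\sum_{j\le a}p_j\ell_j\le H(p')\le(1-\eta)d/\theta+1,
\]
where $H(p')$ is the entropy of $p'$. In both cases $H(p')$ is of order $\log k$. The number $k'$ of entries of $p'$ satisfies $H(p')\le\log k'\le\log k$. So $(p',d,n)$ is again in the logarithmic regime, and it satisfies the hypotheses of Theorem~\ref{thm:upper} with $s$ as in \eqref{eq:s}.

Draw spherical vertices for $p'$, and give all merged communities their common vertex. This defines a $k\times k$ matrix $B$ of rank at most $d$. By the aggregation property of the Dirichlet distribution, the graph follows the spherical blockmodel with parameter $\theta p'$, so the aggregated memberships are estimated with vanishing expected loss. Pad these estimates with zeros to length $k$. Their overlap with the true membership, on the first $a$ communities, is at least $\sum_{j\le a}\pi_{ij}$ minus their total variation error in the aggregated model. Therefore
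\[
\E L\le1-\sum_{j\le a}p_j+o(1),
\]
and some fixed realisation of $B$ does at least as well as this average.

If $a<k$, then $\ell_{a+1}\ge\sum_{j\le a}p_j\ell_j\to\infty$, so $p_{a+1}\to0$. The maximiser defining $K_p\{(1-\eta)d/\theta\}$ buys the first $a$ communities and part of the next. In all cases, then,
\[
\sum_{j\le a}p_j\ge K_p\{(1-\eta)d/\theta\}-o(1)\ge K_p(d/\theta)-\eta-o(1).
\]
As $\eta$ is arbitrary, $L^*=1-K_p(d/\theta)+o(1)$.

It remains to identify when $K_p(d/\theta)\to1$. Concavity gives $K_p(d/\theta)\ge\min\{1,d/(\theta H)\}$. Conversely, if $y$ attains $K_p(d/\theta)$, then \eqref{eq:tail} with $G=1-y_Z/p_Z$ gives
\[
H-d/\theta\le\sum_j(p_j-y_j)\ell_j\le\{1-K_p(d/\theta)\}\log k+1 .
\]
Since $H$ is of order $\log k$, we conclude that $K_p(d/\theta)\to1$ exactly when $\liminf d/(\theta H)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
For the first part, choose $\gamma''$ with $\max(\gamma',0)<\gamma''<\gamma$, and apply Theorem~\ref{thm:upper} with $s=\lceil\theta\gamma''\log k\rceil$. This $s$ is at most $d$, so the condition on $n$ holds.

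For the second part, suppose that precision $\epsilon=k^{-\gamma'}$ is attained. Use the notation of Lemma~\ref{lem:graph}, with $\rho$ the permutation that minimises the number of failing nodes, and decompose $\pi=\pi_\iota$ as in \eqref{eq:first}. Let $G$ be the event
\[
\tv(\tilde\pi,\pi)\le\epsilon,\qquad W\ge2\epsilon,\qquad\pi'_Z\le\epsilon .
\]
The first two conditions hold with high probability. For the third, $\Prob(Z=j\mid\pi)=\pi_j$ and $\pi_Z\ge W$ give
\[
\Prob(\pi_j>\epsilon)=\E\big[1\{Z=j,\ \pi_j>\epsilon\}/\pi_j\big]\le p_j\,\E\min(1/W,1/\epsilon)\le p_j\{1+\bar\theta\log(1/\epsilon)\}.
\]
As $\pi'$ is independent of $Z$, we get $\Prob(\pi'_Z>\epsilon)\le(1+\bar\theta\gamma'\log k)\sum_jp_j^2\to0$. Hence $\Prob(G)\to1$.

Let $b$ be the $\text{Beta}(1,\theta)$ density, and put
\[
F(z,w,u)=1+\frac{u_z}{p_z}\cdot\frac{1\{|u_z-w|\le2\epsilon\}}{4\epsilon\,b(w)} .
\]
For fixed $u$ we have $\E F(Z,W,u)\le1+\sum_zu_z=2$. On $G$, we have $|\tilde\pi_Z-W|\le2\epsilon$ and $\tilde\pi_Z\ge W/2$. Therefore
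\[
\log F(Z,W,\tilde\pi)\ge1_G\Big\{\ell_Z+\log\frac1\epsilon+\log\frac W{8b(W)}\Big\}.
\]
The last logarithm has a finite absolute mean that depends only on $\theta$. By \eqref{eq:tail}, $\E(1_G\ell_Z)\ge H-o(\log k)$. Lemma~\ref{lem:graph} now gives $H+\gamma'\log k\le d/\theta+o(\log k)$, which contradicts $\gamma'>\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Let $\zeta_t=z_{Z_t}$ for $t\le m$. These are independent uniform roots of unity, and $m\sim(c/2)\theta\log k$. With high probability the following three statements hold.
\begin{enumerate}
\item[(i)] The points $\zeta_t$ are at mutual distance at least $2m^{-3}$. Indeed, each pair fails with probability $O(m^{-3}+k^{-1})$.
\item[(ii)] The number of them in any arc is within $m^{2/3}$ of $m$ times its normalised length. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality, as $m/k\to0$.
\item[(iii)] $R_m\le\exp(-m/\theta+m^{2/3})$, by Chebyshev's inequality.
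\end{enumerate}

Fix $z$ on the unit circle. The function $\zeta\mapsto\log\max(|z-\zeta|,m^{-3})$ has total variation $O(\log m)$ on the circle. Its mean is $O(m^{-3})$, since $\log|z-\zeta|$ has mean zero. Koksma's inequality \citep[Chapter 2, Theorem 5.1]{kuipers1974} bounds the error of a sample average by the total variation times the discrepancy. With (ii) it gives, uniformly in $z$,
\[
\Big|\sum_{t\le m}\log\max(|z-\zeta_t|,m^{-3})\Big|=O(m^{2/3}\log m).
\]
Define the non-negative trigonometric polynomials, of degree at most $m$,
\[
f(z)=\prod_{t\le m}|z-\zeta_t|^2,\qquad f_t(z)=\prod_{t'\le m,\ t'\ne t}|z-\zeta_{t'}|^2,
\]
and let $J=\{Z_1,\ldots,Z_m\}$. By (i), at most one $\zeta_t$ is closer than $m^{-3}$ to any given $z$. Distinct roots of unity are at distance at least $1/k$. So, for a deterministic $\Lambda=\exp\{O(m^{2/3}\log m)\}=k^{o(1)}$,
\[
f\le\Lambda,\qquad f_t\le\Lambda,\qquad f_t(\zeta_t)\ge1/\Lambda,\qquad f(z_j)\ge1/(k^2\Lambda)\quad\text{for }j\notin J .
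\]

Suppose that $u\in\simplex$ has $V^Tu=V^T\pi$. Then $u$ and $\pi$ give the same average to every trigonometric polynomial of degree at most $m$. The polynomial $f$ vanishes on $J$, and $\sum_{j\notin J}\pi_j\le R_m$, so
\[
\sum_{j\notin J}u_j\le k^2\Lambda\sum_ju_jf(z_j)=k^2\Lambda\sum_j\pi_jf(z_j)\le k^2\Lambda^2R_m .
\]
The polynomial $f_t$ vanishes on $J$ except at $Z_t$, so $|u_{Z_t}-\pi_{Z_t}|\le\Lambda^2\sum_{j\notin J}(u_j+\pi_j)$. Adding these bounds and using (iii),
\[
\lVert u-\pi\rVert_1\le(1+m\Lambda^2)(1+k^2\Lambda^2)R_m\le k^{2-c/2+o(1)} .
\]
This proves the first assertion, and hence that $\E\,\omega(\pi)\to0$.

Now fix $k$ and let $n\to\infty$. The matrix $B$ is non-negative definite, and its polytope has dimension $d-1$ and $k$ vertices. Under these conditions, the proof of Theorem 6 of \citet{rpt2017} shows that, after one orthogonal transformation and a relabelling, $\max_i\lVert\hat X_i-X_i\rVert$ and $\max_j\lVert\hat V_j-v_j\rVert$ tend to zero in probability. Since $\hat\pi_i$ fits $\hat X_i$ at least as well as $\pi_i$ does, $\max_i\lVert V^T(\hat\pi_i-\pi_i)\rVert\to0$ in probability. For every $\delta>0$ it follows that $\limsup_n\E L\le\E\,\omega_\delta(\pi)$, where
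\[
\omega_\delta(\pi)=\max\{\tv(u,\pi):u\in\simplex,\ \lVert V^T(u-\pi)\rVert\le\delta\}.
\]
By compactness, $\omega_\delta(\pi)$ decreases to $\omega(\pi)$ as $\delta\to0$. Bounded convergence gives $\limsup_n\E L\le\E\,\omega(\pi)$, which tends to zero as $k\to\infty$.
\end{proof}

\end{document}
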